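\documentclass[envcountsame]{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,enumerate}

\newcommand{\nat}{\mathbb{N}}
\newcommand{\zint}{\mathbb{Z}}
\newcommand{\fA}{\mathfrak{A}}
\newcommand{\fD}{\mathfrak{D}}
\newcommand{\pw}[1]{\langle #1\rangle}
\newcommand{\fl}[1]{\lfloor #1\rfloor}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\ord}{\operatorname{ord}}
\newcommand{\ZVASS}{$\zint$-VASS}
\newcommand{\ZRM}{$\zint$-RM}
\newcommand{\EXPSPACE}{\textsf{EXPSPACE}}

\begin{document}

\title{Inclusion for Integer Vector Addition Systems with Multiplication}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
  We study inclusion of reachability sets for integer vector addition
  systems with states whose transitions may also apply diagonal
  matrices from a fixed set containing the identity. We prove that
  inclusion is undecidable for one counter and any two multiplicatively
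  independent multipliers. For instance, no algorithm decides whether a
  finite automaton over the instructions $x+1$, $2x$ and $3x$ can compute
  every natural number from $0$. Inclusion is also undecidable as soon
  as one matrix has two non-zero entries of different absolute value.
  If instead every matrix is a power of one fixed integer times a matrix
  with entries in $\{-1,0,1\}$, then inclusion is in \EXPSPACE, and it is
  \EXPSPACE-complete when some entry lies outside $\{-1,0,1\}$. These
  cases are exhaustive in dimension one, for sets of non-singular
  matrices, and for sets closed under permuting the counters. The
  case that remains in general is at least as hard as inclusion between
  automatic sets in two independent bases.
\end{abstract}

\section{Introduction}

An integer vector addition system with states (\ZVASS) is a finite
automaton whose transitions add constants to finitely many integer
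counters. The counters are never tested. The reachability problem asks
whether such a system can produce one given vector, and the inclusion
problem asks whether it can produce every vector that a second system
produces. For counters ranging over $\nat$, inclusion is undecidable by
a theorem of Hack~\cite{Hack76}. Over $\zint$, Haase \&
Halfon~\cite{HH14} showed that reachability is \textsf{NP}-complete and
inclusion is \textsf{coNEXP}-complete, even if counters can be reset.

A reset multiplies a counter by zero, so it is given by a diagonal
matrix with entries $0$ and $1$. With arbitrary diagonal matrices, an
argument of Reichert presented in~\cite{HH14} makes reachability
undecidable for two counters. Haase \& Halfon asked which decidable
classes of matrices lie between these extremes, and what happens in
fixed dimension. Much has since been learned about reachability. The
present paper addresses both questions for inclusion.

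\subsubsection*{Our contribution.}
Let $\fD_d$ be the set of diagonal integer matrices of dimension $d$,
and write \ZRM$(\fA)$ for the machines whose updates have their linear
parts in $\fA$. We call $\fA\subseteq\fD_d$ \emph{uniform} if there is
an integer $k\ge2$ such that each of its matrices is $k^nS$ for some
$n\ge0$ and some $S$ with entries in $\{-1,0,1\}$.

\begin{theorem}\label{thm:main}
  Fix $\fA\subseteq\fD_d$ containing the identity matrix.
  \begin{enumerate}[(a)]
  \item If two matrices of $\fA$ have multiplicatively independent
    entries in the same position, then inclusion for \ZRM$(\fA)$ is
    undecidable.
  \item If a matrix of $\fA$ has two non-zero entries of different
    absolute value, then inclusion for \ZRM$(\fA)$ is undecidable.
  \item If $\fA$ is uniform, then inclusion for \ZRM$(\fA)$ is in
    \EXPSPACE. It is \EXPSPACE-complete, with numbers in binary, if
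    moreover some entry lies outside $\{-1,0,1\}$.
  \end{enumerate}
  Suppose that $d=1$, or that all matrices of $\fA$ with an entry outside
  $\{-1,0,1\}$ are non-singular, or that $\fA$ is closed under permuting
  the counters. Then inclusion is decidable if, and only if, $\fA$ is
  uniform.
\end{theorem}

Most of the work goes into (a). It concerns a single counter, for which
reachability is decidable, and it gives a dichotomy in the style of
Cobham's theorem~\cite{Cob69}: one counter that is multiplied by $4$ and
$8$ has a decidable inclusion problem, and one that is multiplied by $2$
and $3$ does not. Part (b) applies, for example, to the single matrix
$\diag(3,2)$ together with the identity.

We do not settle the sets $\fA$ outside (a)--(c). They contain two
matrices that multiply disjoint groups of counters by independent
factors and erase all other counters. In Section~\ref{sec:uniform} we
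show that the simplest example already expresses an open conjecture of
Erd\H{o}s.

\subsubsection*{Related Work.}
Blondin \emph{et al.}~\cite{BHMR21} reduce affine \ZVASS\ with a finite
matrix monoid to ordinary \ZVASS. Blondin \& Raskin~\cite{BR21} classify
reachability for classes of matrices of unbounded dimension with
suitable closure properties. With one counter, reachability is
\textsf{PSPACE}-complete~\cite{FGH13,JK20}, even without control
states~\cite{TZX26}. These classifications do not treat inclusion.

Sets of integers generated by affine maps go back to Klarner \&
Rado~\cite{KR74}. In the absence of control states, K\"arki, Lacroix \&
Rigo~\cite{KLR10} show that such a set is $k$-automatic if all multipliers
are powers of $k$, and that, under additional hypotheses, it is not
automatic if two multipliers are independent. Cadilhac, Chistikov \&
Zetzsche~\cite{CCZ20} describe the rational subsets of the
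Baumslag--Solitar groups $\mathrm{BS}(1,k)$ by automata. Our upper bound
in (c) follows this tradition. Deterministic automata that choose their
own base were studied by Endrullis, Grabmayer \& Hendriks~\cite{EGH13}.

Two independent bases are known to make first-order theories undecidable,
by results of Villemaire~\cite{Vil92} and of Hieronymi \&
Schulz~\cite{HS22}; see Nieuwveld~\cite{Nie26} for the existential
fragment. Those undecidability proofs relate several numbers through
nested quantifiers, whereas in (a) the witness is one number that one
machine fails to produce. Like Hieronymi \& Schulz, we work with the
leading digits of powers of one base written in another. The overall
plan of generating all incorrect computations is classical, see
\emph{e.g.}~\cite{Iba79}. Part (b) is related to the undecidability of
monadic second-order arithmetic with an expanding function, due to
Thomas~\cite{Tho75}.

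\section{Preliminaries}\label{sec:prelim}

This section fixes notation, defines the machines, and states the one
result from number theory that we use.

\subsubsection*{General Notation.}
We have $0\in\nat$. The $i$-th component of a vector $v$ is $v(i)$, the
$i$-th unit vector is $e_i$, and $\|v\|=\sum_i|v(i)|$. Vectors are ordered
component-wise. Integers $a,b$ are \emph{multiplicatively independent}
if $|a|,|b|\ge2$ and $|a|^i\ne|b|^j$ for all $i,j\ge1$. A subset of $\nat$
is \emph{$k$-automatic} if its base-$k$ expansions form a regular
language. Numbers in the input are written in binary.

\subsubsection*{Integer Register Machines.}
We use the model of~\cite{HH14}. For $\fA\subseteq\zint^{d\times d}$, a
\ZRM$(\fA)$ $\mathcal A$ has a finite set $Q$ of control states and
finitely many transitions, each labelled by a map $v\mapsto Av+u$ with
$A\in\fA$ and $u\in\zint^d$. Such a transition from $q$ to $q'$ leads
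from the configuration $q(v)$ to $q'(Av+u)$. The set
$\mathit{reach}(\mathcal A,q(v))$ collects the vectors of all
configurations reachable from $q(v)$, whatever their control state.

\medskip
\noindent\underline{\textsc{\ZRM$(\fA)$ Inclusion}}\\
\textbf{INPUT:} Two \ZRM$(\fA)$ $\mathcal A$, $\mathcal B$ with
configurations $q(v)$, $p(w)$.\\
\textbf{QUESTION:} Is $\mathit{reach}(\mathcal A,q(v))$ a subset of
$\mathit{reach}(\mathcal B,p(w))$?
\medskip

We always assume that $\fA$ contains the identity $I$. Given an initial
configuration and a set of final states, a machine \emph{generates} the
set of vectors with which it can reach a final state. The next lemma
allows us to work with generated sets. Its proof, like those of two other
routine lemmas, is in the appendix.

\begin{lemma}\label{lem:final}
  Inclusion for \ZRM$(\fA)$ and inclusion between sets generated by
  \ZRM$(\fA)$ are polynomial-time inter-reducible.
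\end{lemma}

When generating a set, we may use products of matrices from $\fA$, and
the control may keep track of the counters modulo any fixed number. For
diagonal matrices we may also discard counters by leaving them at zero.

\subsubsection*{Linear Forms in Logarithms.}
We need the following special case of Baker's theorem.

\begin{theorem}[\cite{BW93}]\label{thm:baker}
  For all integers $a,b\ge2$ there is $\kappa\ge1$ such that, for all
  $i,j\in\zint$ and all integers $y\ge1$ with $a^ib^j\ne y$,
  \[
    |a^ib^j/y-1|\ \ge\ (2+|i|+|j|)^{-\kappa(1+\log y)}.
  \]
\end{theorem}

\section{Inclusion for One Counter and Two Multipliers is Undecidable}
\label{sec:one}

The goal of this section is the following statement. By
Lemma~\ref{lem:final}, it implies Theorem~\ref{thm:main}(a).

\begin{theorem}\label{thm:one}
  Fix multiplicatively independent integers $a_0,b_0$. Given a machine
  with initial value $0$ and instructions $x\mapsto x+1$, $x\mapsto a_0x$
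  and $x\mapsto b_0x$, it is undecidable whether it generates $\nat$. It
  is also undecidable whether the set it generates is semi-linear. Both
  statements hold for machines that generate subsets of $\nat$.
\end{theorem}

We shall generate all numbers except certain codes of halting
computations. Counting the two kinds of multiplication turns a run into
a path in $\nat^2$. If the run begins with a long block of pure
multiplications, then the leading digits of its value, in a suitable
base, reveal whether the path currently lies on a given line. A machine
can generate all numbers with prescribed leading digits, and two lines
suffice to simulate a Minsky machine. There are two obstacles. First, we
must force the initial block to be long compared with the rest of the run
(Lemma~\ref{lem:guard}). Second, the leading digits of a correct code
must not indicate an error by accident (Lemma~\ref{lem:prefix}).

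Put $g=a_0^2b_0^2$, $a=ga_0^2$ and $b=gb_0^2$. Then $a$ and $b$ are
multiplicatively independent multiples of $g\ge16$, and $a,b,g$ have the
same prime divisors. For $v\in\zint^2$, let
\[
  \pw v=a^{v(1)}b^{v(2)}\qquad\text{and}\qquad \ell(v)=v(1)+v(2).
\]
We call $\ell(v)$ the \emph{level} of $v$. In this section, a
\emph{generated set} is a subset of $\nat$ generated by a machine as in
Theorem~\ref{thm:one}. Ultimately periodic sets are generated. Generated
sets are effectively closed under union, intersection with periodic
sets, and application of regular languages of maps $x\mapsto\pw ux+r$
with $u\in\nat^2$ and $r\in\nat$. Words of maps are applied from left to
right.

A \emph{step} is a map $x\mapsto cx+r$ with $c\in\{a,b\}$ and $0\le r<c$.
Its \emph{vector} is $e_1$ if $c=a$ and $e_2$ if $c=b$. For a word $w$ of
steps, let $\psi(w)$ be the sum of their vectors. Then
\begin{equation}\label{eq:word}
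  w(z)=\pw{\psi(w)}z+r\qquad\text{for some } 0\le r<\pw{\psi(w)}.
\end{equation}
For real $\xi>0$ and $v\in\zint^2$, write $\xi[v]=\fl{\xi\pw v}$. We use
two facts repeatedly. If $w(z)=\xi[v]$, then $z=\xi[v-\psi(w)]$.
Conversely, for $i=1,2$ some step with vector $e_i$ maps $\xi[v]$ to
$\xi[v+e_i]$.

For an integer $R\ge1$ to be chosen later, let
\[
  \alpha=(1,1),\qquad\beta=(2,1),\qquad\delta=R\alpha+\beta.
\]
Let $\Sigma$ consist of the six steps $x\mapsto ax+r$ for $r\in\{1,2,3\}$
and $x\mapsto bx+r$ for $r\in\{4,5,6\}$. The letters with $r\in\{2,5\}$
are \emph{$\beta$-marks}, and those with $r\in\{3,6\}$ are
\emph{$\delta$-marks}. A word $w\in\Sigma^*$ is \emph{valid} if, for
$\gamma\in\{\beta,\delta\}$, every prefix $w'$ ending in a $\gamma$-mark
satisfies $\psi(w')\in\nat\gamma$.

\begin{lemma}\label{lem:minsky}
  For each fixed $R\ge1$, it is undecidable whether a regular language
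  $L\subseteq\Sigma^*$ contains a valid word.
\end{lemma}

\subsubsection*{Forcing Long Blocks.}
For $\gamma\in\{\alpha,\beta\}$, every $v\in\zint^2$ can be written
uniquely as
\[
  v=\frac{\ell(v)}{\ell(\gamma)}\,\gamma+D_\gamma(v)\,(1,-1).
\]
Explicitly, $D_\alpha(v)=(v(1)-v(2))/2$ and $D_\beta(v)=(v(1)-2v(2))/3$.
The next lemma is the key to the reduction. It provides a generated set
that every path with a large sideways drift must meet, but that stays
away from the end of a long block of multiplications by $\pw\gamma$.

\begin{lemma}\label{lem:guard}
  For $\gamma\in\{\alpha,\beta\}$ and every integer $m\ge2$ there are a
  generated set $U=U(\gamma,m)$ and a constant $C=C(\gamma,m)\ge1$ with
  the following properties.
  \begin{enumerate}[(a)]
  \item Let $y\ge1$ be an integer coprime to $g$, let $n\in\nat$, and let
    $y\le\xi<y+\pw\gamma^{-n}$. If $u\in\zint^2$ and
    $\xi[n\gamma+u]\in U$, then $n\le C(1+\|u\|)$.
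  \item Let $1\le\xi<2$, and let $p_0,\dots,p_t\in\nat^2$ satisfy
    $p_{i+1}-p_i\in\{e_1,e_2\}$. If no $\xi[p_i]$ lies in $U$, then
    $|D_\gamma(p_t-p_0)|\le4\ell(p_t)/m+C$.
  \end{enumerate}
\end{lemma}

\begin{proof}
  Write $D=D_\gamma$, $G=\pw\gamma$ and $\iota(v)=\ell(v)/\ell(\gamma)$.
  For a prime $\pi\mid g$, let $\nu_\pi(z)=\ord_\pi(z)/\ord_\pi(G)$, with
  $\nu_\pi(0)=\infty$, and let $r_\pi=\nu_\pi(a/b)$. Then
  \begin{equation}\label{eq:val}
    \nu_\pi(\pw v)=\iota(v)+r_\pi D(v).
  \end{equation}
  The $r_\pi$ are not all equal, for otherwise $a/b$ would be a rational
  power of $G$, contrary to independence. Let $\nu^+$ and $\nu^-$ belong
  to primes with the largest and the smallest $r_\pi$, respectively.
  By~\eqref{eq:val}, one of these two attains $\min_\pi\nu_\pi(\pw v)$,
  and $\nu^+(\pw v)\ge\nu^-(\pw v)$ holds exactly when $D(v)\ge0$. Put
  $q^\pm=m\gamma\pm(1,-1)\in\nat^2$, and choose an integer $K$ larger than
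  all $\nu_\pi(\pw{q^\pm})$.

  The machine for $U$ starts with value $0$ in \emph{mode} $+$ and works
  in rounds. Suppose that a round begins with value $z$. If
  $\min(\nu^+(z),\nu^-(z))<K$, the mode is set to $+$ when
  $\nu^+(z)\ge\nu^-(z)$, and to $-$ otherwise. If the minimum is at least
  $K$, the mode is kept. This rule depends only on $z\bmod G^K$. In mode
  $\pm$, the machine then performs $q^\pm(1)$ arbitrary steps with vector
  $e_1$, followed by $q^\pm(2)$ arbitrary steps with vector $e_2$. Let $U$
  be the set of values obtained after any number of steps. Since the
  digits of the steps are arbitrary, a run whose current value is $\xi[v]$
  can \emph{follow} $\xi$ forever, that is, continue so that its value
  after any further word $w$ is $\xi[v+\psi(w)]$.

  (a) Take a run ending in $\xi[n\gamma+u]$ and extend it by following
  $\xi$. Its rounds begin with values $\xi[v_0],\xi[v_1],\dots$, where
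  $v_{k+1}-v_k\in\{q^+,q^-\}$, and $v_s=n\gamma+u+O(1)$ for some $s$.
  Implied constants depend only on $a,b,\gamma,m$. As $\xi[v_0]=0$, we
  have $\pw{v_0}<1$.

  Let $f$ be least with $\pw{v_f}>G^n$. Let $e$ be least such that
  $\pw{v_e}$ is an integer or $e=f$. Then $e\ge1$ and $\pw{v_{e-1}}$ is
  not an integer, so
  \begin{equation}\label{eq:entry}
    \min\nolimits_\pi\nu_\pi(\pw{v_e})<K.
  \end{equation}
  For $e\le k<f$, the number $\pw{v_k}$ is an integer not exceeding $G^n$.
  Hence $\xi[v_k]=y\pw{v_k}$, which has the same valuations $\nu_\pi$ as
  $\pw{v_k}$. If the mode is set in such a round, it therefore becomes $+$
  exactly when $D(v_k)\ge0$. If $e<f$, it is set in round $e$,
  by~\eqref{eq:entry}. A round in mode $\pm$ changes $D$ by $\pm1$, so the
  mode is the same in all rounds $e,\dots,f-1$, and
  \[
    |D(v_f)|=|D(v_e)|+(f-e).
  \]
  By~\eqref{eq:val} and~\eqref{eq:entry},
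  $\iota(v_e)\le K+|D(v_e)|\max_\pi|r_\pi|$. Moreover,
  $\iota(v_f)=\iota(v_e)+m(f-e)$. Together with
  $G^n<G^{\iota(v_f)}(a/b)^{D(v_f)}$, this gives $n=O(1+|D(v_f)|)$.

  Finally, $\pw{v_f}$ is within a constant factor of $G^n$, and
  $\pw{v_s}$ is within a constant factor of $G^n\pw u$. Each round at
  least doubles $\pw{v_k}$, so $|s-f|=O(1+\|u\|)$. Thus
  $|D(v_f)|\le|D(v_s)|+|s-f|=O(1+\|u\|)$, as required.

  (b) Let $T=\ell(p_t)$. A step changes $D$ by less than $1$, so some
  $D(p_i)$ is within $1$ of $(D(p_0)+D(p_t))/2$. Put
  $v=p_i-(T+1)\gamma$. Then $v\le(-1,-1)$, so $\xi[v]=0$. Start the
  machine at $v$ and let it follow $\xi$. It visits exactly one point $p$
  on each level from $\ell(v)<0$ onwards, and each of these points has
  $\xi[p]\in U$. A round consists of $m\ell(\gamma)$ steps, so at most
  $2(T+1)/m$ rounds are completed up to level $T$. Up to that level,
  \[
    |D(p)-D(p_i)|\le2(T+1)/m+m\ell(\gamma).
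  \]
  Suppose that $|D(p_t-p_0)|>4(T+1)/m+2m\ell(\gamma)+2$. On each level from
  $\ell(p_0)$ to $T$, subtract the value of $D$ on the run from its value
  on the path $p_0,\dots,p_t$. The result is the difference of the first
  coordinates. It is therefore an integer that changes by at most $1$
  from one level to the next, and it has opposite signs at the two ends.
  So it vanishes somewhere, and then some $\xi[p_j]$ lies in $U$. This is
  a contradiction. \qed
\end{proof}

\subsubsection*{Reading Leading Digits.}
For an integer $n_0\ge1$, define
\begin{align*}
  H_\delta&=\{\pw v: v\in\nat^2\setminus\nat\delta\},\\
  H_\beta&=\{(\pw\alpha^j+1)\pw v: j\ge n_0,\
              v\in\nat^2\setminus\nat\beta\},\\
  E_\gamma&=\{x\in\nat:\fl{x/\pw\gamma^k}\in H_\gamma
              \text{ for some }k\ge0\}
    \qquad(\gamma\in\{\beta,\delta\}).
\end{align*}
The set $\nat^2\setminus\nat\gamma$ is semi-linear, hence the Parikh
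image of a regular language, so $H_\gamma$ is generated. Appending
arbitrary digits in base $\pw\gamma$ generates $E_\gamma$.

\begin{lemma}\label{lem:prefix}
  If $n_0$ is large enough in terms of $a,b,R$, then
  $\pw\alpha^{Rn}\notin E_\beta$ for infinitely many $n$.
\end{lemma}

\begin{proof}
  Say that $h\in H_\beta$ \emph{excludes} $n$ if
  $h=\fl{\pw\alpha^{Rn}/\pw\beta^k}$ for some $k\ge0$. In that case
  \[
    \sigma:=\pw\alpha^{Rn}/(\pw\beta^kh)\in[1,1+1/h).
  \]
  Suppose that $h=y\pw v$, with $y=\pw\alpha^j+1$, excludes some $n\le T$.
  Then $j$, $k$ and $\|v\|$ are $O(T)$. The number
  $\sigma y/\pw\alpha^j$ has the form $\pw{v'}$ with $\|v'\|=O(T)$, and it
  lies strictly between $1$ and $1+3\pw\alpha^{-j}$.
  Theorem~\ref{thm:baker} gives $j=O(\log T)$. Next, $\sigma$ has the form
  $\pw{v''}/y$ with $\|v''\|=O(T)$, and $\sigma\ne1$ because $y>1$ is
  coprime to $g$. Theorem~\ref{thm:baker} now gives $\log h=O(\log^2T)$.
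  Hence only $O(\log^5T)$ elements of $H_\beta$ exclude some $n\le T$.

  Suppose that the same $h$ excludes $n<n'$, with exponents $k$ and $k'$.
  The quotient of the two values of $\sigma$ is
  $\pw\alpha^{R(n'-n)}/\pw\beta^{k'-k}$. It differs from $1$, but by less
  than $1/h$. In particular $|k'-k|=O(n'-n)$. By
  Theorem~\ref{thm:baker}, $n'-n\ge ch^{1/\kappa}$ for a constant $c>0$
  depending only on $a,b,R$. The number of excluded $n\le T$ is thus at
  most
  \[
    O(\log^5T)+\frac Tc\sum_{j\ge n_0}\pw\alpha^{-j/\kappa}
       \sum_{v\in\nat^2}\pw v^{-1/\kappa}.
  \]
  Both series converge, and for large $n_0$ the second term is at most
  $T/2$. \qed
\end{proof}

\subsubsection*{The Reduction.}
We choose the constants in the following order.
\begin{enumerate}
\item Let $U_\alpha=U(\alpha,1000)$ and $C_\alpha=C(\alpha,1000)$.
\item Let $c_0=3+\log_2\pw\beta$, and fix an integer $R>c_0C_\alpha$.
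\item Let $U_\beta=U(\beta,1000R)$ and $C_\beta=C(\beta,1000R)$.
\item Fix $n_0\ge100R(C_\alpha+C_\beta)$ large enough for
  Lemma~\ref{lem:prefix}.
\end{enumerate}
They depend only on $a$ and $b$, and are built into the reduction.

A \emph{header} is a number
$h(n_1,n_2)=(\pw\alpha^{n_1}+1)\pw\beta^{n_2}$ with $n_1\ge n_0$ and
$n_2\ge1$. Given a regular language $L\subseteq\Sigma^*$, a \emph{code}
is a number $x=w(h(n_1,n_2))$ with $w\in L$. Its \emph{stages} are the
numbers $w'(h(n_1,n_2))$ for the prefixes $w'$ of $w$, including the empty
one.

Let $Z$ be the periodic set of natural numbers that are not in the image
of any letter of $\Sigma$. It contains all multiples of $g$, and hence
all headers. The letters are injective, increase their argument, and
produce distinct residues modulo $g$. So every natural number is $w(z)$
for unique $w\in\Sigma^*$ and $z\in Z$. In particular, for
$S\subseteq\nat$, a code lies in $\Sigma^*(S)$ exactly when one of its
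stages lies in $S$.

Let $X$ be the union of the following five sets:
\begin{align*}
  X_0&=\{x\in\nat: x\text{ is not a code}\},\\
  X_1&=\Sigma^*(\{\pw vz: v\in\nat^2,\ z\in U_\alpha\}),\\
  X_2&=\Sigma^*(U_\beta),\\
  X_3&=\Sigma^*(\{x\in E_\delta: x\bmod g\in\{0,3,6\}\}),\\
  X_4&=\Sigma^*(\{x\in E_\beta: x\bmod g\in\{2,5\}\}).
\end{align*}
The sets $X_1,\dots,X_4$ are generated by the closure properties above.
For $X_0$, let $J$ be the complement in $\nat$ of
$\{\pw\alpha^j:j\ge n_0\}$. It is the union of a finite set and
$\{\pw\alpha^jz: j\ge0,\ z>1,\ \pw\alpha\nmid z\}$, so it is generated.
The non-headers are $0$, the non-multiples of $\pw\beta$, and the numbers
$\pw\beta^ny$ with $\pw\beta\nmid y$ and $y-1\in J$. Hence the set $Z'$ of
non-headers in $Z$ is generated, and so is
$X_0=(\Sigma^*\setminus L)(Z)\cup\Sigma^*(Z')$. A machine generating $X$
can therefore be computed from $L$.

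For a code $x=w(h(n_1,n_2))$, we use the notation
\[
  y=\pw\alpha^{n_1}+1,\quad s=n_2\beta+\psi(w),\quad
  \eta=x/\pw s,\quad\xi=\eta/\pw\alpha^{n_1}.
\]
By~\eqref{eq:word},
\begin{equation}\label{eq:xi}
  y\le\eta<y+\pw\beta^{-n_2}\qquad\text{and}\qquad
  1\le\xi<1+2\pw\alpha^{-n_1}.
\end{equation}
For a prefix $w'$ of $w$, put $u'=\psi(w')$, $s'=n_2\beta+u'$ and
$p'=n_1\alpha+s'$. The corresponding stage is $x'=\eta[s']=\xi[p']$, and
\begin{equation}\label{eq:stage}
  y\pw{s'}\le x'<y\pw{s'}+\pw{u'},\qquad
  \pw{p'}\le x'<\pw{p'}+2\pw{s'}.
\end{equation}

\begin{lemma}\label{lem:sound}
  If $X\ne\nat$, then $L$ contains a valid word.
\end{lemma}

\begin{proof}
  Let $x\in\nat\setminus X$. Then $x$ is a code $w(h(n_1,n_2))$, and we
  show that $w$ is valid. The steps leading from $y$ to $x$ trace a path
  from $n_1\alpha$ to $n_1\alpha+s$, with value $\xi[p]$ at each point $p$.
  None of these values lies in $U_\alpha$, since $x\notin X_1$. No stage
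  lies in $U_\beta$, since $x\notin X_2$. With $T=2n_1+\ell(s)$,
  Lemma~\ref{lem:guard}(b) gives, for every prefix $w'$,
  \begin{equation}\label{eq:drift}
    |D_\alpha(s)|\le\frac{4T}{1000}+C_\alpha,\qquad
    |D_\beta(u')|\le\frac{4T}{1000R}+C_\beta.
  \end{equation}
  We have $\ell=6D_\alpha-6D_\beta$ and $D_\beta(s)=D_\beta(\psi(w))$. Thus
  $\ell(s)\le0.048\,T+6(C_\alpha+C_\beta)$. As $n_1\ge n_0$, it follows
  that $\ell(s)\le n_1/4$ and $T\le3n_1$.

  Let $w'$ be empty or end in a $\delta$-mark, so that
  $x'\notin E_\delta$. For $k=\lceil(\ell(s')+1)/R\rceil$,
  \[
    s'+\alpha\le k\delta\le3(\ell(s')+R)\alpha\le n_1\alpha\le p'.
  \]
  By~\eqref{eq:stage}, $\fl{x'/\pw\delta^k}=\pw{p'-k\delta}$. This number
  is not in $H_\delta$, so $p'\in\nat\delta$. For the empty prefix we
  obtain $n_1=Rn_2$. For the other prefixes we then have
  $p'=n_2\delta+u'$, so $u'\in\nat\delta$.

  Now let $w'$ end in a $\beta$-mark, so that $x'\notin E_\beta$. Let $k$
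  be least with $k\beta\ge u'$. By~\eqref{eq:drift} and
  $n_2=n_1/R\ge100C_\beta$,
  \[
    k-\min(u'(1)/2,u'(2))\le\tfrac32|D_\beta(u')|+1
    \le0.018\,n_2+\tfrac32C_\beta+1\le n_2.
  \]
  Hence $u'\le k\beta\le s'$, and~\eqref{eq:stage} gives
  $\fl{x'/\pw\beta^k}=y\pw{s'-k\beta}$. This number is not in $H_\beta$,
  so $u'\in\nat\beta$. \qed
\end{proof}

\begin{lemma}\label{lem:complete}
  If $L$ contains a valid word, then $\nat\setminus X$ is infinite.
\end{lemma}

\begin{proof}
  Fix a valid $w\in L$. By Lemma~\ref{lem:prefix}, it suffices to show that
  $x=w(h(Rn,n))$ lies outside $X$ whenever $n$ is large and
  $\pw\alpha^{Rn}\notin E_\beta$. Implied constants may depend on $w$, but
  not on $n$. Clearly $x\notin X_0$.

  \emph{The set $X_1$.} Suppose that a stage is $x'=\pw vz$ with
  $v\in\nat^2$ and $z\in U_\alpha$. If $x'$ is not the header, then
  $g\nmid x'$ and $v=0$. If it is the header, then $\pw v$ divides
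  $\pw\beta^n$. In both cases $\|v\|\le n\log_2\pw\beta$. Hence
  $z=\xi[p'-v]=\xi[(Rn-1)\alpha+u]$ with $\|u\|\le c_0n+O(1)$.
  By~\eqref{eq:xi}, $1\le\xi<1+\pw\alpha^{-(Rn-1)}$. So
  Lemma~\ref{lem:guard}(a) gives $Rn\le c_0C_\alpha n+O(1)$, which fails
  for large $n$.

  \emph{The set $X_2$.} The stages are $\eta[n\beta+u']$ with
  $\|u'\|\le|w|$. By~\eqref{eq:xi} and Lemma~\ref{lem:guard}(a), none of
  them lies in $U_\beta$ for large $n$.

  \emph{The set $X_3$.} Let $w'$ be empty or end in a $\delta$-mark. By
  validity, $p'=t\delta$ with $t=n+O(1)$. By~\eqref{eq:stage},
  \[
    \pw\delta^t\le x'<\pw\delta^t(1+2\pw\alpha^{-Rn}).
  \]
  Suppose that $\fl{x'/\pw\delta^k}=\pw v$ with
  $v\in\nat^2\setminus\nat\delta$. Then $k\le t$ and $\|v\|=O(n)$, and
  $1<\pw{v-(t-k)\delta}<1+2\pw\alpha^{-Rn}$. For large $n$ this
  contradicts Theorem~\ref{thm:baker}.

  \emph{The set $X_4$.} Let $w'$ end in a $\beta$-mark. By validity,
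  $x'=y\pw\beta^t+r$ with $t\ge n$, $0\le r<\pw\beta^t$ and $r=O(1)$.
  Suppose that $\fl{x'/\pw\beta^k}\in H_\beta$. If $k>t$, then, since
  $\pw\beta\nmid y$,
  \[
    \fl{x'/\pw\beta^k}=\fl{y/\pw\beta^{k-t}}
      =\fl{\pw\alpha^{Rn}/\pw\beta^{k-t}},
  \]
  contrary to the choice of $n$. So $k\le t$. With $r'=\fl{r/\pw\beta^k}$,
  we have
  \begin{equation}\label{eq:last}
    (\pw\alpha^j+1)\pw v=y\pw\beta^{t-k}+r'
  \end{equation}
  for some $j\ge n_0$ and $v\in\nat^2\setminus\nat\beta$. If $r'=0$, then
  comparing valuations at the primes dividing $g$ gives $v=(t-k)\beta$, a
  contradiction. Otherwise $k=O(1)$. For large $n$, the right-hand side
  of~\eqref{eq:last} then has the same valuations at these primes as $r'$.
  So $\pw v$ divides $r'$ and is bounded, and $j$ tends to infinity with
  $n$. Reducing~\eqref{eq:last} modulo a fixed power of $g$ larger than
  $r$ gives $\pw v=r'$. But then $\pw\alpha^j\pw v=y\pw\beta^{t-k}$, which
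  is impossible because $y>1$ is coprime to $g$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:one}]
  By Lemmas~\ref{lem:sound} and~\ref{lem:complete}, $X=\nat$ if, and only
  if, $L$ contains no valid word. This is undecidable by
  Lemma~\ref{lem:minsky}. If $X\ne\nat$, then $\nat\setminus X$ is an
  infinite set of codes. The reciprocals of the headers have a finite
  sum, and $3/a+3/b<1$, so the reciprocals of all codes have a finite sum.
  Hence $\nat\setminus X$ contains no infinite arithmetic progression, and
  $X$ is not semi-linear. \qed
\end{proof}

\section{Inclusion for Two Rates of Growth is Undecidable}\label{sec:two}

We turn to Theorem~\ref{thm:main}(b). After squaring the matrix and
discarding the other counters, it remains to prove the following.

\begin{theorem}\label{thm:two}
  For all integers $a>b\ge1$, inclusion for \ZRM$(\{I,\diag(a,b)\})$ is
  undecidable.
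\end{theorem}

The first counter will hold a word in base $a$. For $b\ge2$, the second
counter serves as a pointer into this word: adding it to the first
counter destroys the word from a predictable position onwards, and the
last surviving letter can be read off.

Let $\Gamma$ be an alphabet containing $\bot$. A \emph{two-track word} is
a word $(c_0,\bar c_0)\cdots(c_N,\bar c_N)$ over $\Gamma^2$ such that, for
some $1\le n\le N$,
\begin{itemize}
\item $c_i=\bot$ exactly for $i=0$, and $\bar c_i=\bot$ exactly for
  $i\le n$; and
\item neither $c_0\cdots c_N$ nor $\bar c_n\cdots\bar c_N$ has two equal
  adjacent letters.
\end{itemize}
It is \emph{aligned} if $\bar c_n\cdots\bar c_N$ is a prefix of
$c_0\cdots c_N$.

\begin{lemma}\label{lem:aligned}
  It is undecidable whether a regular language $L$ of two-track words
  contains an aligned word.
\end{lemma}

\begin{proof}[of Theorem~\ref{thm:two}]
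  Given $L$, we generate sets $X,Y\subseteq\zint^2$ such that $X\subseteq Y$
  if, and only if, $L$ has no aligned word. We may replace $\diag(a,b)$ by
  any power of it.

  For $b=1$ this is the usual argument for one-counter
  automata~\cite{Iba79}. Regard letters as non-zero digits in base $a$, and
  let $X$ consist of the pairs $(x,0)$ such that $x$ spells a word of $L$.
  The machine for $Y$ writes a word of $L$ into the first counter and
  guesses positions $i<j$ with $c_i\ne\bar c_j$. Meanwhile it adds $1$ to
  the second counter at positions $1,\dots,n$ and subtracts $1$ at
  positions $i+1,\dots,j$. It can end with $0$ there exactly when the word
  is not aligned.

  Let $b\ge2$. Identify $\Delta=\Gamma^2\times\{0,1\}$ with a set of digits
  $\{1,\dots,m-1\}$, and call a digit \emph{flagged} if its last component
  is $1$. Passing to a power, we may assume that $b\ge2m$, that $a/b\ge2m$,
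  and that $b^2/a$ either equals $1$ or lies outside $(1/(2m),2m)$. A digit
  $\sigma\in\Delta$ acts by $(x,y)\mapsto(ax+\sigma,by)$. Starting from
  $(0,m)$, the word $\sigma_1\cdots\sigma_s$ leads to $(x_s,y_s)$, where
  $x_s$ spells this word and $y_s=mb^s$.

  Write $y_s=\mu_sa^{j_s}$ with $1\le\mu_s<a$, and call $s$ \emph{good} if
  $m\le\mu_s\le a/2$. If $s$ is not good, then $y_s/a^j\in(1/2,m)$ for some
  integer $j$. If neither $s$ nor $s+i$ is good, then
  $b^i/a^j\in(1/(2m),2m)$ for some integer $j$. This is impossible for
  $i=1$. For $i=2$ it forces $a=b^2$, in which case $\mu_s\in\{m,mb\}$ and
  every $s$ is good. Hence any four consecutive positions include two
  adjacent good ones.

  Put $f(s)=s-j_s-1$. Since $1<b<a$, we have $f(s+1)-f(s)\in\{0,1\}$, and
  both $f(s)$ and $s-f(s)$ tend to infinity. Let $s_0$ be least with
  $f(s_0)\ge1$. If $s$ is good, then the digit of weight $a^{j_s}$ in
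  $x_s+y_s$ lies in $[m,a/2+m]$, and no carry leaves that position. Thus:
  \begin{quote}
    $(*)$ For good $s$, the base-$a$ expansion of $x_s+y_s$ begins with
    $\sigma_1\cdots\sigma_{f(s)}$, followed by a digit $\ge m$. The word
    $\sigma_1\cdots\sigma_{f(s)}$ is empty if $s<s_0$.
  \end{quote}

  Define a regular language $L'\subseteq\Delta^*$ as follows. Take a word
  of $L$ and replace its letter number $i$ by a \emph{block} number $i$ of
  at least four copies, where block $0$ has at least $s_0+3$ copies. Then
  add flags so that any four consecutive positions include two adjacent
  flagged ones. Write $c(s)$ and $\bar c(s)$ for the two symbols at
  position $s$. Let $X$ be the set of vectors obtained from $(0,m)$ by
  words of $L'$.

  The machine for $Y$ starts from $(0,0)$. Into the first counter it writes
  a non-empty word over $\Delta$, then a digit $\ge m$, and then arbitrary
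  digits. It remembers the first component $c$ of the last letter of that
  word over $\Delta$. Next it adds $(-1,1)$ any number of times. It then
  checks that the first counter modulo $a$ is a flagged digit whose second
  component differs from $c$. Finally it applies an arbitrary word over
  $\Delta$.

  The action of a digit of $\Delta$ can be undone in at most one way. So
  the vector of a word of $L'$ lies in $Y$ exactly when there is a flagged
  position $s$ such that $x_s+y_s$ has an expansion of the form just
  described with $c\ne\bar c(s)$.

  Suppose that the vector of some word of $L'$ is not in $Y$. Call a
  position $s\ge s_0$ \emph{checked} if it is flagged and good. By $(*)$,
  $\bar c(s)=c(f(s))$ for all checked $s$. Any four consecutive positions
  $\ge s_0$ include a checked one. So every block contains a checked
  position, and the values of $f$ at successive checked positions differ
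  by at most four. These values start in block $0$ and never skip a block.
  Now list the symbols $\bar c(s)=c(f(s))$ over all checked $s$, and
  collapse repetitions. The left-hand sides yield
  $\bar c_n\cdots\bar c_N$, and the right-hand sides yield a prefix of
  $c_0\cdots c_N$. Hence the underlying word of $L$ is aligned.

  Conversely, take an aligned word of $L$. Choose $H\ge s_0+4$ with
  $f(H+4n)<H$. Put $t_0=1$, put $t_i=H+4(i-1)$ for $1\le i\le n$, and put
  $t_{i+n}=\min\{s:f(s)\ge t_i\}$ for $i\ge1$. Since $f$ grows by at most
  one at a time, all gaps $t_{i+1}-t_i$ are at least four. Let block $i$
  occupy $[t_i,t_{i+1})$, and flag exactly the good positions. This gives a
  word of $L'$. If $s$ is in block $i+n$ with $i\ge1$, then $f(s)$ is in
  block $i$. If $s\ge s_0$ is in one of the blocks $0,\dots,n$, then $f(s)$
  is in block $0$. In both cases $\bar c(s)=c(f(s))$. By $(*)$, the vector
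  of this word is not in $Y$. \qed
\end{proof}

\section{Inclusion for Uniform Sets of Matrices}\label{sec:uniform}

The next two lemmas, together with Lemma~\ref{lem:final}, prove
Theorem~\ref{thm:main}(c).

\begin{lemma}
  For fixed uniform $\fA$, inclusion between generated sets is in
  \EXPSPACE.
\end{lemma}

\begin{proof}
  Treat the initial vector as a translation applied to $0$. Split every
  transition into a matrix $S$ with entries in $\{-1,0,1\}$, some
  multiplications by $k$, and a translation. The matrices $S$ can be
  removed: the control guesses the product of all those still to come,
  multiplies each translation by this guess, and checks its guesses for
  consistency. This enlarges the control by a factor of at most $3^d$.

  A run now consists of paths of translations $\varrho_n,\dots,\varrho_0$,
  in this order, separated by multiplications by $k$. The effect of
  $\varrho_j$ enters the result with weight $k^j$. Each $\varrho_j$
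  decomposes into simple cycles and a path of length at most $|Q|^2$ with
  the same endpoints and the same set of states. Conversely, any simple
  cycle of translations that meets such a short path can be inserted into
  it. Let $s_j$ be the effect of the $j$-th short path, and let $V_j$ be
  the set of states on the short paths $0,\dots,j$. For $j>n$, put $s_j=0$
  and $V_j=V_n$. Let $C(V)$ be the set of effects of simple cycles of
  translations that meet $V$.

  An effect $c$ that first appears in $C(V_i)$ contributes an arbitrary
  element of $\nat k^ic$. Expanding its coefficient in base $k$, we see
  that the generated vectors are exactly the finite sums
  \[
    \sum_{j\ge0}k^j(s_j+t_j),\qquad\text{where }
    t_j=\sum_{c\in C(V_j)}r_{j,c}\,c\text{ and }0\le r_{j,c}<k.
  \]
  The entries of $s_j+t_j$ are bounded in absolute value by some $B\ge k$
  that is exponential in the input size.

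  We build a finite automaton that reads digits
  $u_0,u_1,\ldots\in\{-k+1,\dots,k-1\}^d$ and guesses the short paths
  backwards. It stores the set $V_j$, a carry $z$, and either the current
  control state or the fact that the run is complete. The carry is
  initially $0$. It is updated to $(z+s_j+t_j-u_j)/k$, which must be
  integral, and its entries stay within $[-2B,2B]$. A state is accepting if
  reading further zeros can lead to carry $0$ with a complete run. This
  automaton has exponential size, and it accepts exactly the words for
  which $\sum_jk^ju_j$ is generated. Inclusion between finite automata is
  decidable in polynomial space. \qed
\end{proof}

For the lower bound, we let a large constant act as a queue. Queues are
encoded by constants in a similar way in~\cite{TZX26}.

\begin{lemma}
  If $\fA\subseteq\fD_d$ has an entry outside $\{-1,0,1\}$, then inclusion
  between generated sets is \EXPSPACE-hard.
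\end{lemma}

\begin{proof}
  We reduce from the \EXPSPACE-complete problem of tiling a corridor of
  width $2^{n-1}$ with prescribed first and last tiles, where $n$ is given
  in unary~\cite{vEB97}. Write a tiling row by row, giving for each cell
  its $(n-1)$-bit column number followed by its tile. A non-deterministic
  automaton of polynomial size detects every kind of error in such a word
  other than a vertical mismatch.

  Identify the letters with the digits $1,\dots,m-1$. Use one counter, and
  let $K\ge2m$ be a power of the given entry. Let $X$ be the set of base-$K$
  values of all words over these digits. The machine for $Y$ starts at $0$
  and has transitions
  \[
    x\mapsto Kx+\sigma+m(p-K^np'),\qquad 1\le\sigma<m,\quad p,p'\in\{0,1\}.
  \]
  After $t$ transitions its value is
  $\sum_{i\le t}K^{t-i}(\sigma_i+m(p_i-p'_{i+n}))$, where variables with an
  index outside $[1,t]$ are zero. Each coefficient differs from any digit
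  in $[0,m)$ by less than $K$. So this value equals that of a word
  exactly when $\sigma_1\cdots\sigma_t$ is that word and $p'_{i+n}=p_i$ for
  all $i$.

  As far as values in $X$ are concerned, the machine is therefore a finite
  automaton that can emit a bit and receive it $n$ letters later. It can
  emit the column number of a guessed cell, re-emit it in each following
  cell, and compare it with the column number of a cell in the next row.
  In this way it also detects vertical mismatches. Hence $X\subseteq Y$ if,
  and only if, there is no tiling. \qed
\end{proof}

It remains to examine the sets of matrices not covered so far.

\begin{proposition}\label{prop:rest}
  Suppose that none of (a)--(c) in Theorem~\ref{thm:main} applies to $\fA$.
  Then $\fA$ contains non-zero matrices $\lambda S$ and $\lambda'S'$ such
  that $\lambda,\lambda'\ge2$ are multiplicatively independent, $S$ and $S'$
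  have entries in $\{-1,0,1\}$, and $SS'=0$. Moreover, inclusion of a
  $\lambda$-automatic set in a $\lambda'$-automatic set reduces to
  inclusion for \ZRM$(\fA)$.
\end{proposition}

\begin{proof}
  As (b) does not apply, every non-zero matrix of $\fA$ is $\lambda S$ with
  $\lambda\ge1$ and $S$ as stated. Integers $\ge2$ that are pairwise
  multiplicatively dependent are powers of a common integer. Since $\fA$
  is not uniform, two of the factors are therefore independent. As (a)
  does not apply, the two matrices have disjoint supports.

  Choose $i$ in the support of $S$ and $j$ in that of $S'$. If $X$ is
  $\lambda$-automatic and $Y$ is $\lambda'$-automatic, then the squares of
  the two matrices generate $Xe_i$ and $Ye_j$. Two translation loops then
  yield $Xe_i+\zint(e_i-e_j)$ and $Ye_j+\zint(e_i-e_j)$. The first set is
  contained in the second exactly when $X\subseteq Y$. \qed
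\end{proof}

The two matrices of Proposition~\ref{prop:rest} are singular and require
$d\ge2$. If $\fA$ were closed under permuting the counters, their supports
could be made to overlap, and (a) would apply. This proves the last
assertion of Theorem~\ref{thm:main}.

For $\fA=\{I,\diag(2,0),\diag(0,3)\}$, take $X=\{2^n:n\ge9\}$ and let $Y$
be the set of numbers with a ternary digit $2$. The resulting instance of
inclusion is a conjecture of Erd\H{o}s~\cite{Erd79}, which is also
discussed as an obstacle in~\cite{Nie26}.

\section{Concluding Remarks}

Inclusion for \ZVASS\ remains decidable when resets and sign changes are
combined with a simultaneous multiplication of all counters by one base.
It becomes undecidable when one counter has two independent multipliers,
or when one matrix scales two counters at different non-zero rates. Both
undecidability proofs run inside a lattice spanned by eigenvectors. They
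therefore apply to non-diagonal matrices as well, for instance to the
identity together with any integer matrix that has two non-zero integer
eigenvalues of different absolute value.

Besides the case of Proposition~\ref{prop:rest}, we leave open the
classification for general matrices. The rotation and scaling given by
multiplication with $2+i$ on $\zint[i]$ would be a natural first case to
examine.

\appendix

\section{Missing Proofs from Section~\ref{sec:prelim}}

\subsection{Proof of Lemma~\ref{lem:final}}

A reachability set is generated by making every state final. Conversely,
let $\mathcal A$ and $\mathcal B$ generate $X$ and $Y$. In both machines,
double the initial vector and all translations. This doubles every
reachable vector. From each final state, add a transition
$v\mapsto v+e_1$ to a new state without outgoing transitions. In
$\mathcal B$, also add an identity transition from the initial state to a
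new state with loops $v\mapsto v\pm2e_i$ for all $i$.

The first reachability set is now the union of $2X+e_1$ and a subset of
$2\zint^d$. The second is $(2Y+e_1)\cup2\zint^d$. So the first is contained
in the second exactly when $X\subseteq Y$. \qed

\section{Missing Proofs from Section~\ref{sec:one}}

\subsection{Proof of Lemma~\ref{lem:minsky}}

We reduce from the halting problem for two-counter machines started with
empty counters. We use Minsky's prime-power encoding~\cite{Min67}, padded
with powers of $5$ so that it only grows, as for instance
in~\cite{QSSL26}. Multiplication is carried out by moving between two
rays, a device familiar from systems with piecewise-constant
derivatives~\cite{AMP95}.

Let $P$ be a power of $5$ with $P\beta\ge3\delta$. Counter values
$(c_1,c_2)$ are represented by any number $M=2^{c_1}3^{c_2}5^e$. Each
transition replaces $M$ by $M'=MPi/j$ and requires $j\mid M$. Here $(i,j)$
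is $(2,1)$ or $(3,1)$ for an increment, $(1,2)$ or $(1,3)$ for a
decrement, and $(1,1)$ for a zero test. A zero test also requires
$2\nmid M$ or $3\nmid M$, according to the counter tested.

A word of $L$ begins with a fixed word with vector $\delta$, representing
$M=1$. It then follows a path of transitions from the initial state to the
halting state. For each transition it contains
\begin{itemize}
\item some number $k\ge1$ of factors with vector $Pi\beta-j\delta$, where
  the last letter of the last factor is a $\beta$-mark; followed by
\item some number $k'\ge1$ of factors with vector $\delta-\beta$, where the
  last letter of the last factor is a $\delta$-mark.
\end{itemize}
Both vectors are non-zero elements of $\nat^2$. No other letter is a mark.

Suppose that the prefix read so far has vector $M\delta$. Since $\beta$ and
$\delta$ are linearly independent, the $\beta$-mark is correct exactly when
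$kj=M$, and the vector is then $M'\beta$. The $\delta$-mark is then correct
exactly when $k'=M'$, and the vector is then $M'\delta$. The automaton for
$L$ remembers the most recent $k'$ modulo $6$, initially $1$, and uses it
to enforce the zero tests. Hence $L$ contains a valid word if, and only if,
the machine halts. \qed

\section{Missing Proofs from Section~\ref{sec:two}}

\subsection{Proof of Lemma~\ref{lem:aligned}}

Take a Turing machine started on the empty tape. Write a configuration as
a separator followed by a tape segment containing the head, padded with
blanks. Attach to every symbol other than $\bot$ a bit, which must
alternate along each track, so that adjacent symbols differ. The automaton
for $L$ checks the following, ignoring these bits:
\begin{itemize}
\item $c_1\cdots c_n$ is one initial configuration;
\item after position $n$, both tracks consist of configurations with their
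  separators in the same places;
\item each of these configurations on the first track is the successor of
  the one in the same place on the second track; and
\item the last configuration on the first track is halting.
\end{itemize}
These conditions are regular. In an aligned word, the second track repeats
the first with a delay of one configuration, so the first track is a
halting computation. Conversely, a halting computation whose configurations
are padded to a common length $n$ gives an aligned word of $L$. \qed

\end{document}
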